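# Split Instruments: Local Average Treatment Effects without Joint Validity

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a treatment affects different units differently, an instrumental variable (IV) identifies a local average treatment effect (LATE) if it acts monotonically on the treatment. The standard extensions to several instruments assume that they are jointly valid. We show that this is not needed. We consider causal diagrams with finite-valued variables, a binary treatment confounded with the outcome, no other observed descendants of the treatment, and some edges into the treatment that are monotone in a known direction. If the instruments can be divided into two groups that are valid separately, then a nonnegatively weighted average effect is identified. We call this a *split instrument*. It can exist even when no fixed subpopulation has an identifiable effect. We then prove a converse. If the monotone causes share a latent parent, or if there are at most two of them, then such an average is identifiable for all finite ranges only if a split instrument exists. Without one, for large enough ranges, an open set of models leaves even the sign of the effect undetermined. For these diagrams, deciding identifiability is NP-complete.

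## 1 Introduction

In a linear model, every valid instrument estimates the same number. Once effects vary between units, the IV ratio is a weighted average of them, and the weights can be negative. The ratio may then be negative although the treatment helps everyone. The usual remedy is *monotonicity* [Imbens and Angrist, 1994]. If raising $Z$ in Fig. 1A never lowers the treatment $X$, the ratio is the average effect among the units that respond to $Z$.

```
(A)  Z ⇒ X → Y      X ↔ Y

(B)  Z1 ⇒ X → Y     W → Z2 ⇒ X     X ↔ Y ↔ W ↔ Z1 ↔ Z2
```

Figure 1: Two diagrams, given by their edges. Double arrows are monotone, and each ↔ stands for a separate latent common cause.

For instance, take binary variables in Fig. 1B. Here $Z_1$ is a standard IV and $Z_2$ is a conditional IV given $W$. Either ratio can have negative weights, since a high value of one instrument may come with a low value of the other. The two are not jointly valid, because $Z_2$ requires conditioning on $W$ and $Z_1$ forbids it. Nevertheless,

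$$\frac{E[Y\mid Z_1=1]-\sum_w P(w)\,E[Y\mid Z_2=0,w]}{E[X\mid Z_1=1]-\sum_w P(w)\,E[X\mid Z_2=0,w]}\tag{1}$$

is an average effect with nonnegative weights. To see why, let $X^\circ$ be the treatment that a unit would take under $Z_1=1, Z_2=0$. Units with $Z_1=1$ have $X\ge X^\circ$, and units with $Z_2=0$ have $X\le X^\circ$. The first group represents the population, and so does the second after adjustment for $W$. Both deviations from $X^\circ$ thus enter (1) with the same sign.

Which diagrams, then, identify a nonnegatively weighted effect by any method at all? For linear models, van der Zander *et al.* [2015] showed how to find a conditional IV whenever one exists. Under heterogeneous effects, several monotone instruments have been studied assuming joint validity [Mogstad *et al.*, 2021; Goff, 2024a], and Goff [2024b] characterizes the subgroup effects identified under that assumption. Sun and Wüthrich [2022] require validity only for some pairs of instrument values. Maiti *et al.* [2025] identify given counterfactual queries in diagrams with monotone edges.

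We generalize (1) to a graphical criterion. We prove that it is complete among *all* functions of the observed distribution, provided that the monotone causes share a latent parent or number at most two. A shared latent parent lets the instruments depend on each other arbitrarily. The other pre-treatment variables may have any structure. To our knowledge, both the criterion and the converse are new.

Section 2 fixes the model. Section 3 defines split instruments and proves them sound. Section 4 gives an algorithm, its completeness proof, and hardness results.

## 2 Background

A *diagram* $\mathcal G$ is a DAG with observed nodes $\mathbf M$ and parentless latent nodes. We write $Pa(V)$ for the observed parents of $V$, and $A\leftrightarrow B$ if $A$ and $B$ share a latent parent. A set $\mathbf A\subseteq\mathbf M$ is *connected* if the $\leftrightarrow$ edges inside it connect it. The maximal connected subsets of a set are its *districts*. We omit the braces of singletons.

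**Standing assumptions.** We have $X\leftrightarrow Y$, the only child of $X$ is $Y$, and $Y$ has no child. A set $\mathbf T\subseteq Pa(X)$ is marked as *monotone*. We put $\mathbf N=\mathbf M\setminus\{X,Y\}$.

Each $V\in\mathbf M$ has a range $\{0,\dots,k_V\}$ with $k_V\ge1$, and $k_X=1$. A *response function* $r_V$ maps values of $Pa(V)$ to values of $V$. We require $r_X$ to be nondecreasing in each variable of $\mathbf T$. A decreasing influence is covered by reversing a range.

A *model* consists of independent finite latent variables and, for each $V$, a conditional law of $r_V$ given the latent parents of $V$. The response functions are drawn independently given the latents. We assume that all these probabilities are positive, and we call them the *parameters*. Open sets of models refer to these parameters, with the latent ranges fixed.

A *unit* $r=(r_V)_{V\in\mathbf M}$ determines all observed values. We write $\mu$ for the law of $r$, $\mu_{\mathbf A}$ for the law of $r_{\mathbf A}$, and $P$ for the observed law. The *stratum* of $r$ is $s=r_{\mathbf M\setminus Y}$. It determines the value $\mathbf w(s)$ of $Pa(Y)\setminus X$. The effect on the unit is

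$$\tau(r)=r_Y(1,\mathbf w(s))-r_Y(0,\mathbf w(s)).$$

For an assignment $\mathbf v$ to $\mathbf M$, let

$$K^{\mathbf v}_{\mathbf A}(r)=\prod_{V\in\mathbf A}1\{r_V(\mathbf v_{Pa(V)})=v_V\},\qquad Q[\mathbf A](\mathbf v)=E\,K^{\mathbf v}_{\mathbf A}.$$

Thus $Q[\mathbf M]=P$, and $Q[\mathbf N]$ is the law of $\mathbf N$. We use two standard facts [Tian and Pearl, 2002].

- **(Q1)** If $H\in\mathbf A$ has no child in $\mathbf A$, then summing $K^{\mathbf v}_{\mathbf A}$ over $v_H$ gives $K^{\mathbf v}_{\mathbf A\setminus H}$.
- **(Q2)** The response functions of different districts of $\mathbf A$ are independent. Hence $Q[\mathbf A]$ is the product of their $Q$-factors. Each factor can be computed from $Q[\mathbf A]$.

The *closure* of a connected set $\mathbf I$ is the largest connected superset in which every node has a directed path to $\mathbf I$ inside that superset. It grows with $\mathbf I$ and with the edge set. It is found by *pruning*, which starts from $\mathbf M$ and alternates two steps until nothing changes:

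1. Delete the nodes with no directed path to $\mathbf I$ inside the current set.
2. Delete the nodes outside the district that contains $\mathbf I$.

A connected set is *closed* if it equals its closure. By (Q1) and (Q2), $P$ determines $Q[\mathbf I]$ for closed $\mathbf I$. The districts of $\mathbf M$ are closed. If $\mathbf I$ is closed and $H\in\mathbf I$ has no child in $\mathbf I$, then the districts of $\mathbf I\setminus H$ are closed, since their closures lie in $\mathbf I$ and cannot contain $H$.

## 3 A Hierarchy of Monotone Instruments

We first state what should be identified, without restricting the method.

**Definition 3.1 (LATE estimand).** *Fix the ranges of $\mathbf M$. A function $\theta$ of the observed law is a* LATE estimand *if for every model there is a weight $\omega\ge0$ on strata, with $E\,\omega>0$, such that*

$$\theta(P)=E[\omega\tau]/E[\omega].$$

*A diagram* admits a LATE *if it has a LATE estimand for all finite ranges.*

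This is close to the weakly causal estimands of Blandhol *et al.* [2022]. The weight may depend on the model. It may not depend on $r_Y$, for otherwise the constant 0 would qualify.

Call a model *sign-ambiguous* if its observed law also arises from two models, one with $E[\tau\mid s]>0$ in every stratum and one with $E[\tau\mid s]<0$ in every stratum. No value of $\theta$ is correct at such a law.

For $\mathbf B\subseteq\mathbf T$, let $\mathcal G_{\mathbf B}$ be $\mathcal G$ without the edges from $\mathbf T\setminus\mathbf B$ to $X$. Let $\mathrm{core}(\mathbf B)$ be the closure of $Y$ in $\mathcal G_{\mathbf B}$. It contains $X$ and grows with $\mathbf B$. Directly from the definition,

$$\mathbf F\cap\mathrm{core}(\mathbf B\cup\mathbf F)=\emptyset\quad\Longrightarrow\quad\mathrm{core}(\mathbf B\cup\mathbf F)=\mathrm{core}(\mathbf B).\tag{2}$$

**Definition 3.2 (Monotone instrument).** *A node $Z\in\mathbf T$ is a* monotone instrument *if neither $Z$ nor any child of $Z$ other than $X$ lies in $\mathrm{core}(\mathbf T)$.*

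This covers Fig. 1A, also after adding an observed common cause of $Z$ and $Y$. It fails in Fig. 1B, where $\mathrm{core}(\mathbf T)=\mathbf M$.

**Definition 3.3 (Split instrument).** *Partition $\mathbf T$ into possibly empty sets $\mathbf Z^+,\mathbf Z^-,\mathbf B$ with $\mathbf B\neq\mathbf T$, and let $\mathbf S=\mathrm{core}(\mathbf B)$. The pair $(\mathbf Z^+,\mathbf Z^-)$ is a* split instrument *if*

*(a) no node of $\mathbf Z^+\cup\mathbf Z^-$ lies in $\mathbf S$ or has a child in $\mathbf S\setminus X$,*

*(b) $\mathrm{core}(\mathbf B\cup\mathbf Z^+)=\mathrm{core}(\mathbf B\cup\mathbf Z^-)=\mathbf S$.*

By (2), a monotone instrument $Z$ gives the split instrument $(Z,\emptyset)$. In Fig. 1B, $(Z_1,Z_2)$ is a split instrument with $\mathbf S=\{X,Y\}$.

To obtain an estimand, choose assignments $\mathbf v^+,\mathbf v^-$ to $\mathbf N$ that agree outside $\mathbf Z^+\cup\mathbf Z^-$. On this set, let $\mathbf v^+$ take the largest values and $\mathbf v^-$ the smallest. Run the pruning for $Y$ in $\mathcal G_{\mathbf B\cup\mathbf Z^+}$. Let $\mathbf E_1,\mathbf E_2,\dots$ be the sets deleted by steps of type 2, and let $\mathbf E$ be their union. Define

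$$\rho^+(\mathbf v)=\frac{1\{\mathbf v_{\mathbf E}=\mathbf v^+_{\mathbf E}\}}{\prod_j Q[\mathbf E_j](\mathbf v)}.$$

Define $\rho^-$ in the same way from $\mathbf Z^-$ and $\mathbf v^-$.

**Theorem 3.4.** *Under the standing assumptions, every split instrument yields, for all finite ranges, the LATE estimand*

$$\theta=\frac{E[(\rho^+-\rho^-)Y]}{E[(\rho^+-\rho^-)X]}.$$

*Proof.* Let $\mathbf R$ be the current set of the pruning, without $X$ and $Y$. Initially $\mathbf R=\mathbf N$. By (Q1) and (Q2), $P$ determines every $Q[\mathbf R]$ and every $Q[\mathbf E_j]$. So $\theta$ is a function of $P$.

We claim that at every stage

$$E[\rho^+\mid r_{\mathbf S}]=\sum_{\mathbf v_{\mathbf R\setminus\mathbf E}}\frac{E[K^{\mathbf v}_{\mathbf R}\mid r_{\mathbf S}]}{\prod_{j:\,\mathbf E_j\subseteq\mathbf R}Q[\mathbf E_j](\mathbf v)},\qquad\text{where }\mathbf v_{\mathbf E}=\mathbf v^+_{\mathbf E}.$$

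Initially this is the definition of the expectation. The nodes deleted in a step of type 1 have no children in the new $\mathbf R$. They do not occur in the denominator, and (Q1) sums them out. In a step of type 2, $r_{\mathbf E_j}$ is independent of the response functions of all remaining nodes, which include $\mathbf S$. So $Q[\mathbf E_j]$ factors out of the numerator and cancels. This proves the claim. At the end the denominator is empty and the sum is 1. Hence

$$E[\rho^+\mid r_{\mathbf S}]=E[\rho^-\mid r_{\mathbf S}]=1.\tag{3}$$

A parent of $\mathbf S$ in the pruned diagram is never deleted by a step of type 1. Therefore $\rho^+>0$ forces $\mathbf Z^+$ to be maximal, and $\rho^->0$ forces $\mathbf Z^-$ to be minimal. Both also force the values of the parents of $\mathbf S$ in $\mathcal G_{\mathbf B}$ that lie outside $\mathbf S$. By (a), these values are the same in both cases. Together with $r_{\mathbf S}$, they determine all parents of $X$ and $Y$ other than $\mathbf Z^+,\mathbf Z^-$ and $X$.

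Let $X^\circ$ be the value of $r_X$ at these parent values, with $\mathbf Z^+$ maximal and $\mathbf Z^-$ minimal. Let $Y^\circ$ be the resulting value of $r_Y$. Both are functions of $r_{\mathbf S}$. Put

$$\omega=\rho^+\,(X-X^\circ)+\rho^-\,(X^\circ-X).$$

This depends only on the stratum, and both terms are nonnegative by monotonicity. Wherever $\rho^+$ or $\rho^-$ is positive, $Y=Y^\circ+(X-X^\circ)\tau$. By (3), the numerator of $\theta$ is thus $E[\omega\tau]$ and its denominator is $E[\omega]$.

Finally, suppose $Z\in\mathbf Z^+$. Take a stratum whose response functions on $\mathbf N$ are the constants $\mathbf v^-$ and where $r_X=1\{Z=k_Z\}$. It has $\omega>0$. The case $\mathbf Z^-\ne\emptyset$ is symmetric. So $E\,\omega>0$. □

In Fig. 1B we get $\rho^+=1\{Z_1=1\}/P(Z_1=1)$ and $\rho^-=1\{Z_2=0\}/P(Z_2=0\mid W)$, which gives (1). The weight depends on $P$. Proposition 4.3 will show that this is unavoidable.

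## 4 Finding Split Instruments

We now search for split instruments and show what follows if the search fails. Our main tool is a way of changing a model without changing its observed law.

### 4.1 Invisible Variations

For a signed measure $h$, we write $h(f)$ for the integral of $f$. A signed measure $h$ on the response functions of $V$ has the *kernel* $\hat h(\mathbf v)=h(K^{\mathbf v}_V)$. It is *balanced* if its total mass is 0. For $V=X$, its *mean* is the function $\sum_{r_X}h(r_X)\,r_X$ of $Pa(X)$.

**Lemma 4.1.**

*(a) A positive function of $Pa(X)$ that is strictly increasing in each variable of $\mathbf T$ is the mean of a measure that is positive on all $r_X$.*

*(b) The kernels of balanced measures for $V$ are exactly the functions of $V\cup Pa(V)$ that sum to zero over $v_V$.*

*(c) Let $\mathbf C,\mathbf W\subseteq\mathbf M$. Consider the products $\gamma(\mathbf v_{\mathbf W})\prod_{V\in\mathbf C}\hat h_V$ with $\gamma$ arbitrary and all $h_V$ balanced. They span exactly the functions of $\mathbf C\cup Pa(\mathbf C)\cup\mathbf W$ that sum to zero over each node of $\mathbf C\setminus\mathbf W$ with no child in $\mathbf C$.*

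*Proof.* (a) Subtract a small multiple of the sum of all $r_X$. The remainder is nonnegative and nondecreasing in $\mathbf T$. So it is a nonnegative combination of the indicators of its upper level sets.

(b) Balanced kernels clearly sum to zero. For $V\ne X$, every conditional law is the kernel of a probability measure, and multiples of differences give the converse. For $X$, part (a) shows that every function is the mean of a signed measure. Adding mass at the zero function balances it.

(c) One inclusion is clear. For the other, take a product of univariate functions $f_V$, where $f_V$ sums to zero at each specified node. Put these $f_V$ into $\hat h_V$. For every other $V\in\mathbf C$, put a nowhere vanishing zero-sum function $e_V$ into $\hat h_V$, and put $f_V/e_V$ into $\gamma$ or into the kernel of a child. For $V\notin\mathbf C$, put $f_V$ into $\gamma$ or into the kernel of a child. □

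A *variation* $\delta$ assigns to each connected $\mathbf C\ni Y$ a linear combination $\delta_{\mathbf C}$ of products $\bigotimes_{V\in\mathbf C}h_V$ of balanced measures. At a model $\mu$ it induces

$$\delta^\mu=\sum_{\mathbf C}\delta_{\mathbf C}\otimes\mu_{\mathbf M\setminus\mathbf C}.$$

The *image* of a signed measure $\lambda$ on units is the function $\mathbf v\mapsto\lambda(K^{\mathbf v}_{\mathbf M})$. We call $\delta$ *invisible at $\mu$* if the image of $\delta^\mu$ is zero.

The random signs in the next proof follow an idea of Evans [2018]. The dimension count is a linearized form of the parametrization of Evans and Richardson [2019].

**Lemma 4.2.**

*(a) For small $|\varepsilon|$, the measure $\mu+\varepsilon\delta^\mu$ is the law of a model, possibly with larger latent ranges. The bound on $|\varepsilon|$ is locally uniform in $\delta$ and in the parameters.*

*(b) The space of invisible variations has the same dimension at all models.*

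*Proof.* (a) Expand $\delta=\sum_j a_j\bigotimes_{V\in\mathbf C_j}h_{jV}$ in a fixed basis. Choose a spanning tree of $\leftrightarrow$ edges in each $\mathbf C_j$. For each edge of each tree, append an independent fair sign to a latent parent shared by its endpoints. Let $\sigma_{jV}$ be the product of the signs on the edges of tree $j$ at $V$. Add

$$\sum_{j:\,V\in\mathbf C_j}b_{jV}\,\sigma_{jV}\,h_{jV}$$

to the conditional law of $r_V$, where $b_{jV}=\eta$ for $V\ne Y$ and $b_{jY}=\varepsilon a_j/\eta^{|\mathbf C_j|-1}$. The laws stay positive if first $\eta$ and then $|\varepsilon|$ is small.

Multiply the laws and average over the signs. A term survives only if each $j$ is selected by all nodes of $\mathbf C_j$ or by none. All $\mathbf C_j$ contain $Y$, so at most one $j$ is selected. The result is $\mu+\varepsilon\delta^\mu$.

(b) In the model from (a), $Q[\mathbf I]$ changes by $\varepsilon u_{\mathbf I}$, where

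$$u_{\mathbf I}(\mathbf v)=\sum_{\mathbf C\subseteq\mathbf I}\delta_{\mathbf C}(K^{\mathbf v}_{\mathbf C})\,Q[\mathbf I\setminus\mathbf C](\mathbf v).$$

Let $\mathcal H_{\mathbf I}$ be the space of functions of $\mathbf I\cup Pa(\mathbf I)$ that sum to zero over each node of $\mathbf I$ with no child in $\mathbf I$. Let $\Psi(\delta)$ list the orthogonal projections of $u_{\mathbf I}$ onto $\mathcal H_{\mathbf I}$ for all closed $\mathbf I\ni Y$. By Lemma 4.1(c), the term $\mathbf C=\mathbf I$ ranges over $\mathcal H_{\mathbf I}$. Choosing the $\delta_{\mathbf I}$ in order of size shows that $\Psi$ is surjective. So it suffices to show that its kernel consists of the invisible variations.

If $P$ is unchanged, so is $Q[\mathbf I]$ for closed $\mathbf I$, and $\Psi(\delta)=0$. Conversely, let $\Psi(\delta)=0$. We show $u_{\mathbf I}=0$ for closed $\mathbf I$ by induction on size. This is immediate if $Y\notin\mathbf I$. Otherwise, summing $Q[\mathbf I]$ over a node with no child in $\mathbf I$ gives a product of factors of smaller closed sets, which are unchanged. Hence $u_{\mathbf I}\in\mathcal H_{\mathbf I}$, and so $u_{\mathbf I}=0$. The districts of $\mathbf M$ are closed, so $P$ is unchanged. □

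As a first application, (1) cannot be replaced by the effect in any subpopulation defined by strata.

**Proposition 4.3.** *Suppose $\mathrm{core}(\mathbf T)=\mathbf M$, as in Fig. 1B. For every fixed nonzero weight $\omega\ge0$ on strata, there are two models with the same observed law and different values of $E[\omega\tau]/E[\omega]$.*

*Proof.* Suppose not. Variations preserve the law of the strata, so by Lemma 4.2(a) all invisible variations satisfy $\delta^\mu(\omega\tau)=0$.

The set $\mathbf M$ is connected and $Y$ is its only childless node. By Lemma 4.1(c), the images of the measures $\delta_{\mathbf M}$ are all functions that sum to zero over $y$. Hence there is a linear functional $c$ that maps the image of each $\delta_{\mathbf M}$ to $\delta_{\mathbf M}(\omega\tau)$. It does not depend on the model.

Let $\pi$ be a positive product law on strata, and let $h$ be balanced for $Y$. Some $\delta_{\mathbf M}$ has the same image as $h\otimes\pi$. Their difference is invisible at a model with stratum law $\pi$. So $c$ maps the image of $h\otimes\pi$ to $(h\otimes\pi)(\omega\tau)$.

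Positive product laws span all measures. The same identity therefore holds when $\pi$ is the point mass at a stratum $s$ with $\omega(s)>0$. Let $x_s$ be the treatment taken in $s$, put

$$e(y)=1\{y=1\}-1\{y=0\},$$

and choose $\hat h=e(y)\,1\{x\ne x_s\}$. Then the image is zero, but $(h\otimes\pi)(\omega\tau)=\pm\omega(s)$. This is a contradiction. □

### 4.2 Reversing the Sign

For $\mathbf B\subseteq\mathbf T$, let $\mathbf W_{\mathbf B}\subseteq\mathbf N$ be the set of nodes that are parents of $X$ or $Y$ in $\mathcal G_{\mathbf B}$. Given a model, let $\mathcal L(\mathbf B)$ be the span of the functions

$$\gamma(\mathbf v_{\mathbf W_{\mathbf B}})\;Q[\mathbf N\setminus\mathbf C]\prod_{V\in\mathbf C}\hat h_V,\tag{4}$$

where $\mathbf C\subseteq\mathbf N$, the set $\mathbf C\cup\{X,Y\}$ is connected, and all $h_V$ are balanced.

**Lemma 4.4.** *Take a model in which $r_X$ and $r_Y$ are uniform and independent of the latents. Let $\emptyset=\mathbf B_0\subset\dots\subset\mathbf B_q=\mathbf T$. Suppose that for each $i\ge1$ there is a function $\varphi_i$ of $\mathbf B_i\setminus\mathbf B_{i-1}$, strictly increasing in each argument, with $\varphi_i\,Q[\mathbf N]\in\mathcal L(\mathbf B_{i-1})$. Then all models in a neighbourhood of this model are sign-ambiguous.*

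*Proof.* For a signed measure $\lambda$ on units, let $t_\lambda(s)=\sum_{r_Y}\lambda(s,r_Y)\,\tau(s,r_Y)$. We construct an invisible $\delta$ with $t_{\delta^\mu}>0$ in every stratum.

A *pattern* is a linear combination of measures on strata of the form

$$m(s)=g(\mathbf w(s))\cdot\Big(\bigotimes_{V\in\mathbf C\setminus Y}h_V\otimes\mu_{\mathbf M\setminus\mathbf C}\Big)(s),$$

with $\mathbf C\ni Y$ connected, $g$ arbitrary and all $h_V$ balanced. Let $\hat m(\mathbf n,x)$ be the mass of the strata in which $\mathbf N=\mathbf n$ and $X=x$. Replacing each factor $g$ by a balanced measure for $Y$ turns a pattern into a variation in two ways.

- The kernel $e(y)\,x\,g(\mathbf w)$ gives $t=m$ and the image $e(y)\,x\,\hat m$.
- The kernel $e(y)\,g(\mathbf w)$ gives $t=0$ and the image $e(y)\,\hat m$.

Let $R_i$ be the set of those $r_X$ that ignore $\mathbf T\setminus\mathbf B_i$. We use two kinds of patterns. First, $\mu_{\mathbf N}\otimes\nu$ is a pattern for every signed measure $\nu$ on the $r_X$, by the choices $\mathbf C=Y$ and $\mathbf C=\{X,Y\}$. Its function $\hat m(\cdot,1)$ is $Q[\mathbf N]$ times the mean of $\nu$. Second, every $f\in\mathcal L(\mathbf B_i)$ equals $\hat m(\cdot,1)$ for a pattern supported on $r_X\in R_i$. To see this, write $\gamma$ in (4) as a sum of products of a function $g(\mathbf w)$ and the mean of a balanced measure on $R_i$. This is possible by Lemma 4.1(b) in $\mathcal G_{\mathbf B_i}$.

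Let $m_0=\mu_{\mathbf N}\otimes\nu_0$, where $\nu_0$ is uniform on $R_0$. Then $\hat m_0(\cdot,1)=\frac12Q[\mathbf N]$.

For $i\ge1$, let $\chi$ be a large constant plus the sum of the variables in $\mathbf B_{i-1}$. By Lemma 4.1(a), $\varphi_i+\chi$ is the mean of a positive measure on $R_i$, and $\chi$ is the mean of a measure on $R_{i-1}$. Their difference $\nu_i$ has mean $\varphi_i$. Subtract from $\mu_{\mathbf N}\otimes\nu_i$ the pattern of the second kind for $\varphi_iQ[\mathbf N]\in\mathcal L(\mathbf B_{i-1})$. The resulting pattern $m_i$ is positive when $r_X\in R_i\setminus R_{i-1}$, vanishes when $r_X\notin R_i$, and has $\hat m_i(\cdot,1)=0$.

For small $\eta>0$, the pattern $m=\sum_i\eta^im_i$ is thus positive everywhere, and $\hat m(\cdot,1)=\frac12Q[\mathbf N]$. Let $m'$ be $\frac12\mu_{\mathbf N}$ times the point mass at $r_X\equiv1$. Then $\hat m'=x\,\hat m$. Let $\delta$ be the first variation of $m$ minus the second variation of $m'$. It is invisible, and $t_{\delta^\mu}=m>0$.

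For a nearby model $\tilde\mu$, project $\delta$ orthogonally onto the variations invisible at $\tilde\mu$, obtaining $\tilde\delta$. These variations form the kernel of a matrix that depends continuously on $\tilde\mu$ and has constant rank, by Lemma 4.2(b). So $\tilde\delta\to\delta$ as $\tilde\mu\to\mu$. Also $t_{\tilde\mu}\to t_\mu=0$. Fix $\varepsilon>0$ by Lemma 4.2(a). For $\tilde\mu$ close enough to $\mu$, the models $\tilde\mu\pm\varepsilon\tilde\delta^{\tilde\mu}$ have the observed law of $\tilde\mu$, and effects of sign $\pm$ in every stratum. □

### 4.3 Antichains

To apply Lemma 4.4, we need a law of the instruments under which some increasing function of them is uncorrelated with every valid group. We will concentrate this law near an *antichain*, a set of points that are pairwise incomparable in the coordinatewise order.

A function on $\{0,\dots,k\}^d$ is *pure on* $F\subseteq[d]$ if it depends only on the coordinates in $F$ and sums to zero over each of them. Every function $c$ is a unique orthogonal sum of pure functions $c_F$. For a family $\Delta$ closed under subsets, let $\mathcal C_\Delta$ be the span of the functions that are pure on members of $\Delta$.

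**Lemma 4.5.** *Suppose that $\Delta$ is closed under subsets, contains all singletons, and has no two members whose union is $[d]$. For all large $k$ there is an antichain $\Lambda\subseteq\{0,\dots,k\}^d$ such that only the zero function in $\mathcal C_\Delta$ vanishes on all of $\Lambda$.*

*Proof.* We describe small antichains, called tests, and then place many of them in a single antichain.

*Tests.* Let $\emptyset\ne F\in\Delta$ and $b=d-|F|$. The assumptions give $b\ge2$. Expand

$$\prod_{i\in F}\prod_{j\notin F}(\xi_i-\xi_j)=\sum_{a}\psi(a)\,\xi_1^{a_1}\cdots\xi_d^{a_d}.\tag{5}$$

Here $a_i\le b$ for $i\in F$, and $a_j\le|F|$ for $j\notin F$. For each coordinate choose a strictly increasing map $p_i$ from its exponent range into $\{0,\dots,k\}$. The *test* consists of the points $p(a)=(p_1(a_1),\dots,p_d(a_d))$ with $\psi(a)\ne0$. It is an antichain because (5) is homogeneous.

A *request* specifies $F$ and the maps $p_i$ for $i\in F$, each with image among $b+2$ consecutive values. We claim that $\Lambda$ has the stated property if it contains a test extending each request.

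Suppose a nonzero $c\in\mathcal C_\Delta$ vanishes on $\Lambda$, and let $F$ be maximal with $c_F\ne0$. Then $F\neq\emptyset$, since $\Lambda\ne\emptyset$. Any other $F'$ with $c_{F'}\ne0$ misses some $i\in F$, by maximality. It also misses some $j\notin F$, because $F\cup F'\ne[d]$. Setting $\xi_i=\xi_j=1$ annihilates (5), so $\sum_a\psi(a)\,c_{F'}(p(a))=0$.

Setting $\xi_j=1$ for all $j\notin F$ turns (5) into $\prod_{i\in F}(\xi_i-1)^b$. Hence every test for $F$ inside $\Lambda$ gives

$$\Big(\bigotimes_{i\in F}D_{p_i}\Big)c_F=0,\qquad\text{where } D_pf=\sum_{l=0}^b(-1)^{b-l}\binom bl f(p(l)).$$

Within $b+2$ consecutive values, let $p$ omit $z$ and let $p'$ omit $z+1$. Then $D_pf-D_{p'}f$ is a nonzero multiple of $f(z+1)-f(z)$. So the requested $D_p$ span all functionals that vanish on constants. By multilinearity, $c_F$ is orthogonal to every function that is pure on $F$. Thus $c_F=0$, a contradiction.

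*A slab containing many tests.* Define

$$\alpha(z)=\min_{F\in\Delta}\max_{j\notin F}z_j,\qquad \ell(z)=\sum_i\Big(z_i-\frac k2\Big)+5d\Big(\alpha(z)-\frac k2\Big).$$

The function $\alpha$ is nondecreasing and 1-Lipschitz in the maximum norm. So $\ell$ is $6d$-Lipschitz and grows by at least 1 with each upward unit step. The complements of any two members of $\Delta$ intersect. Therefore, for all $F\in\Delta$,

$$\min_{j\notin F}z_j\le\alpha(z)\le\max_{j\notin F}z_j.$$

Whatever the coordinates in $F$ are, we thus have $\ell<0$ if all other coordinates are at most $3k/8$, and $\ell>0$ if all are at least $5k/8$. The *slab* is the set where $|\ell|\le12d^2$. Comparable points of the slab are at distance at most $R=24d^2$.

Fix a request, a coordinate $j_0\notin F$ and an integer $0\le u\le k/4$. Consider the points with $z_i=p_i(0)$ for $i\in F$, with $z_{j_0}=l+u$, and with $z_j=l$ elsewhere. As $l$ runs from 0 to $\lceil5k/8\rceil$, the function $\ell$ changes sign. So one of these points has $|\ell|\le6d$. Call it the *base point*, and extend the request by $p_j(a)=z_j+a$ for $j\notin F$. For large $k$ this test fits into the grid. It lies within distance $d$ of the base point, and hence in the slab.

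Since $b\ge2$, the number $u$ is a difference of two coordinates of the base point. Base points for $u$ and $u'$ are therefore at distance at least $|u-u'|/2$. For fixed $d$, each request thus has $\Omega(k)$ tests whose base points have disjoint balls of radius $d+R$.

*Random choice.* Mark each point of the slab independently with probability $1/2$. Let $\Lambda$ consist of the marked points that are comparable to no other marked point. This is an antichain. It contains a test whenever the points of that test are exactly the marked points of its ball. This event has probability at least $2^{-(2d+2R+1)^d}$, independently for disjoint balls. So a request fails with probability $e^{-\Omega(k)}$. The number of requests is polynomial in $k$, and a union bound finishes the proof. □

**Corollary 4.6.** *If an antichain $\Lambda$ has the property in Lemma 4.5, then there are a positive law $p$ and a strictly increasing $\varphi$ on the grid such that $\varphi p$ is orthogonal to $\mathcal C_\Delta$.*

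*Proof.* Let $\varphi_0$ be 0 on $\Lambda$, let it be $1+\sum_iz_i$ strictly above a point of $\Lambda$, and let it be $\sum_iz_i-dk-1$ elsewhere. It is strictly increasing. Restriction to $\Lambda$ is injective on $\mathcal C_\Delta$. So some $g$ supported on $\Lambda$ satisfies $\langle c,g\rangle=\langle c,\varphi_0\rangle$ for all $c\in\mathcal C_\Delta$.

For small $\varepsilon>0$, the function $\varphi=\varphi_0-\varepsilon g$ is strictly increasing. Take $p$ proportional to 1 on $\Lambda$ and to $\varepsilon$ elsewhere. Then $\varphi p$ is proportional to $\varphi_0-g$. □

### 4.4 Completeness

The following algorithm first discards monotone causes that are not valid even on their own. It then tries to split the others.

```
function SPLIT-INSTRUMENT(G, X, Y, T)
    B := ∅
    while some Z ∈ T \ B lies in core(B ∪ Z)
          or has a child other than X in core(B ∪ Z) do
        B := B ∪ Z
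    for each nonempty Z⁺ ⊆ T \ B do
        Z⁻ := T \ (B ∪ Z⁺)
        if core(B ∪ Z⁺) = core(B ∪ Z⁻) = core(B) then return (Z⁺, Z⁻)
    return ⊥
```

Since cores grow with their argument, the final $\mathbf B$ does not depend on the order of the choices. We call the nodes of $\mathbf Z=\mathbf T\setminus\mathbf B$ the *candidates*. Pruning takes time $\mathcal O(n(n+m))$ in a diagram with $n$ nodes and $m$ edges. So the algorithm runs in time $\mathcal O(2^{|\mathbf T|}\,n(n+m))$.

**Theorem 4.7.** *Let $\mathcal G$ satisfy the standing assumptions. Suppose that the candidates have a common latent parent, or that there are at most two candidates. Then the following are equivalent:*

*(i) $\mathcal G$ admits a LATE,*

*(ii) $\mathcal G$ has a split instrument,*

*(iii)* SPLIT-INSTRUMENT *does not return $\bot$.*

*If it returns $\bot$, then there is a nonempty open set of sign-ambiguous models whenever the candidates have range $\{0,\dots,k\}$ with $k$ large enough. The other ranges are arbitrary.*

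*Proof.* The candidates satisfy Definition 3.3(a) because the while loop has stopped. So (iii) implies (ii). By Theorem 3.4, (ii) implies (i). It remains to prove the last claim, so let the output be $\bot$.

Put $\mathbf S=\mathrm{core}(\mathbf B)$. Call $\mathbf F\subseteq\mathbf Z$ *valid* if $\mathrm{core}(\mathbf B\cup\mathbf F)=\mathbf S$. The family $\Delta$ of valid sets is closed under subsets, and by (2) it contains all singletons. If $\mathbf Z\ne\emptyset$, then no two valid sets cover $\mathbf Z$. In that case $|\mathbf Z|\ge3$, so the candidates have a common latent parent $L$. Lemma 4.5 and Corollary 4.6 then provide $p$ and $\varphi$.

*The model.* Every node outside $\mathbf Z$ draws its response function uniformly, ignoring the latents. If $\mathbf Z\neq\emptyset$, let $L$ range over the assignments to $\mathbf Z$. Each candidate takes the constant function prescribed by $L$ with probability $1-\eta$, and a uniform response function otherwise. For small $\eta$ this noise is an invertible map close to the identity. So some positive law of $L$ gives $\mathbf Z$ the law $p$. For all $\mathbf A\subseteq\mathbf N$ we then have

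$$Q[\mathbf A](\mathbf v)=\text{const}\cdot p(\mathbf v_{\mathbf A\cap\mathbf Z}),\tag{6}$$

where $p$ also denotes its marginals, and the empty marginal is 1. We check the hypothesis of Lemma 4.4.

*Discarded nodes.* Let the $i$-th round of the loop add $Z$ to $\mathbf B_{i-1}$, giving $\mathbf B_i$. Put $\varphi_i=v_Z-k_Z/2$ and $\mathbf C=\mathrm{core}(\mathbf B_i)\setminus\{X,Y\}$. By the loop condition, $Z$ belongs to $\mathbf C\cup Pa(\mathbf C)\cup\mathbf W_{\mathbf B_{i-1}}$. Every node of $\mathbf C\setminus Z$ has a child in $\mathbf C$ or lies in $\mathbf W_{\mathbf B_{i-1}}$. As $\varphi_i$ sums to zero over $v_Z$, Lemma 4.1(c) gives

$$\varphi_i\,Q[\mathbf N\setminus\mathbf C]\in\mathcal L(\mathbf B_{i-1}).$$

The set $\mathbf C\subseteq\mathbf S$ contains no candidate. So by (6), $Q[\mathbf N\setminus\mathbf C]$ is proportional to $Q[\mathbf N]$. If $\mathbf Z=\emptyset$, Lemma 4.4 now applies.

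*Candidates.* Otherwise we add $\mathbf Z$ as one last block, with the function $\varphi$. By (6) we must show $\varphi p\in\mathcal L(\mathbf B)$. Since $\varphi p$ is orthogonal to $\mathcal C_\Delta$, it is a sum of functions that are pure on invalid sets. We show that every $f$ that is pure on an invalid $\mathbf F$ lies in $\mathcal L(\mathbf B)$, by downward induction on $|\mathbf F|$.

By (2), $\mathrm{core}(\mathbf B\cup\mathbf F)$ meets $\mathbf F$. It then contains $\mathbf F$, because all nodes of $\mathbf F$ are children of $L$ and parents of $X$. Let $\mathbf C=\mathrm{core}(\mathbf B\cup\mathbf F)\setminus\{X,Y\}$. Every node of $\mathbf C\setminus\mathbf F$ has a child in $\mathbf C$ or lies in $\mathbf W_{\mathbf B}$. Lemma 4.1(c) and (6) give

$$f\cdot p(\mathbf v_{\mathbf Z\setminus\mathbf C})\in\mathcal L(\mathbf B).$$

The second factor does not depend on $\mathbf F$ and has positive average. So the product is a positive multiple of $f$ plus functions that are pure on proper supersets of $\mathbf F$. These supersets are invalid, and the induction hypothesis covers them. Hence $f\in\mathcal L(\mathbf B)$, and Lemma 4.4 applies. □

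Because the set of models is open, the failure is not a coincidence of parameter values. It persists if an estimand may be undefined at observed laws that arise only from a null set of parameters.

### 4.5 Deciding Whether a LATE Exists is NP-complete

A proposed split instrument can be checked with three prunings. Finding one is harder, and by Theorem 4.7 the difficulty belongs to the identification problem itself.

**Theorem 4.8.** *For diagrams that satisfy the standing assumptions and in which $\mathbf T$ has a common latent parent, deciding whether the diagram admits a LATE is NP-complete. Deciding whether a LATE estimand exists when all observed variables are binary is NP-hard.*

*Proof.* Membership in NP follows from Theorem 4.7. We reduce from hypergraph 2-colourability [Garey and Johnson, 1979]. Take a hypergraph on $[d]$ whose edges have at least two vertices. Start with $X\to Y$, $X\leftrightarrow Y$, and monotone parents $Z_1,\dots,Z_d$ of $X$ that share one latent parent. For each edge $e=\{i_1,\dots,i_l\}$, add nodes $W_{e,j}\to Z_{i_j}$ for $1\le j\le l$. Using separate latents, add the chain

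$$Y\leftrightarrow W_{e,1}\leftrightarrow\dots\leftrightarrow W_{e,l}\leftrightarrow Z_{i_l}.$$

Let $\mathbf F\subseteq\mathbf T$. In $\mathcal G_{\mathbf F}$, the first pruning step keeps $X$, $Y$, $\mathbf F$ and the parents of $\mathbf F$. If $\mathbf F$ contains no edge, every chain is now broken. The second step then deletes $\mathbf F$, and the third leaves $\{X,Y\}$. If $\mathbf F$ contains an edge $e$, then $e$ and its chain lie in $\mathrm{core}(\mathbf F)$.

Thus all $Z_i$ are candidates, and the valid sets are the independent sets of the hypergraph. By Theorem 4.7, the diagram admits a LATE exactly if the hypergraph is 2-colourable.

For binary variables we use a theorem of Holmerin [2002]; see also Khot and Saket [2014]. For each $\beta>0$, it is NP-hard to distinguish 2-colourable 4-uniform hypergraphs on $d$ vertices from those whose independent sets all have size at most $\beta d$. Take $\beta=0.01$. In the first case Theorem 3.4 gives an estimand. In the second, $\mathcal C_\Delta$ consists of multilinear polynomials of degree at most $\beta d$ on $\{0,1\}^d$. The proof of Theorem 4.7 used large ranges only to obtain the antichain, so it suffices to find one here for large $d$.

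The dimension of $\mathcal C_\Delta$ is at most $2^{0.081d}$. Each nonzero member is nonzero on at least a $2^{-\beta d}$ fraction of the cube. Draw uniform points one at a time. As long as some nonzero member vanishes on all points so far, the next point lowers the dimension of the vanishing subspace with probability at least $2^{-\beta d}$. The expected number of points needed is therefore at most $2^{0.091d}$.

By Markov's inequality, $N=\lceil2^{0.1d}\rceil$ points suffice with probability tending to 1. The probability that two of them are comparable is at most $N^2(3/4)^d$, which tends to 0. So the antichain exists, and there is no LATE estimand. □

## 5 Discussion

Monotone instruments need not be jointly valid. It is enough that one valid group can be set to its highest values and another to its lowest, and that the two groups cover all candidates. When the candidates share a latent parent, no other method succeeds for all ranges where this one fails. In particular, covering the candidates by three valid groups is not enough.

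The computational picture differs from the linear one. There, a conditional IV can be found in polynomial time, although testing a given variable is NP-complete [van der Zander *et al.*, 2015]. Here, already the existence of an estimand is NP-complete. The exponential cost of our algorithm depends only on the number of monotone edges. With at most two of them, it is polynomial and complete for every diagram that meets the standing assumptions.

The results have limits. We have not proved completeness for three or more candidates without a common latent parent. Split instruments remain sound there, but the diagram may forbid the law of Corollary 4.6. We also do not characterize identification for given small ranges, where further estimands may exist. Observed mediators and monotone edges elsewhere in the diagram are not treated.

In applications, a split instrument needs enough data at the extreme values of each group, and the direction of each monotone edge must be known. Its weights depend on the observed law. By Proposition 4.3, this dependence is the price of any identified average effect in diagrams such as Fig. 1B.
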